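\documentclass[3p,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{note}{Note}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{Transposition invariance singles out Saaty's eigenvalue and the geometric consistency index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigenvector method chooses the weights for which the errors in all rows of a pairwise comparison matrix have the same arithmetic mean, and it uses this common value to measure inconsistency. Any other mean could be used in the same way. We determine which of the resulting indices give the same value to a matrix and to its transpose. For smooth, strictly increasing means, such an index is either identically zero, or each of its level sets is a level set of Saaty's eigenvalue (after raising the judgments to a power) or of the geometric consistency index. Both kinds of level set occur. If the mean is homogeneous, only the first is possible, which characterizes the eigenvector method up to that power. If the index respects Pareto dominance between triads, only the second is possible. The same argument yields a converse of Sinkhorn's theorem: the rows and columns of all pairwise comparison matrices can be normalized simultaneously only if the normalization solves a regularized optimal transport problem. Entropy is the only regularizer compatible with both constructions.
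\end{abstract}

\end{frontmatter}

\section{Introduction}

A decision-maker who compares alternatives two at a time rarely gives perfectly coherent answers. The analyst must then extract weights from the answers and decide whether they are coherent enough to be trusted. Many procedures exist for both tasks \citep{Brunelli2018}, but practice relies mostly on two. One is the eigenvector method with the index $CI$ \citep{Saaty1977}. The other is the geometric mean method with the geometric consistency index $GCI$ \citep{Crawford1985,Aguaron2003}.

Axiomatic studies explain this situation only in part. The geometric mean method has several characterizations \citep{Fichtner1986,Csato2019b}. For the eigenvector method, \citet{Fichtner1986} used a rank preservation axiom, while \citet{Sekitani1999} and \citet{Saaty2003} gave justifications which take for granted that judgments are combined by sums. On the side of inconsistency, the properties of \citet{BrunelliFedrizzi2015} and \citet{Brunelli2017} are met by many indices. Characterizations are known for Koczkodaj's ranking \citep{Csato2018} and for matrices of order three \citep{Csato2019a}. We know of none that leads to $CI$ or $GCI$ for general orders.

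Recently, \citet{BL2026} connected this field with optimal transport. They noted that normalizing a matrix along one direction rather than the other is arbitrary, and used Sinkhorn scaling to normalize both at once. The scaled matrix solves an entropy-regularized transport problem, and it yields a priority vector and an inconsistency index $I_H$. They presented transport as one possible interpretation, and they left open whether $I_H$ has the dominance property of \citet{BrunelliFedrizzi2024}.

In this paper we ask the converse question. Suppose that judgments are averaged with an arbitrary smooth mean, with no sum, convexity or optimization assumed, and require only that rows and columns be treated coherently. Which procedures remain? If only rows are normalized, coherence means that the index takes the same value on a matrix and on its transpose. Our main result, Theorem~\ref{thm:main}, shows that this condition leaves only $CI$, up to a power of the judgments, and $GCI$. Both are values of regularized transport problems. One more condition selects either of them (Theorems~\ref{thm:gci} and \ref{thm:ev}). If rows and columns are normalized together, coherence means that the normalization exists, and this forces it to solve a regularized transport problem (Theorem~\ref{thm:sinkhorn}). A mean that is coherent in both senses produces the scaling of Brunelli and Lorenzini, again up to a power (Corollary~\ref{cor:entropy}).

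Several ingredients have precedents. Scores defined by monotone implicit equations were studied by \citet{Chebotarev1998}. Power means were used in the eigenvector iteration by \citet{Kanari2009}, and eigenvalues of monotone homogeneous maps belong to nonlinear Perron--Frobenius theory \citep{Gaubert2004}. \citet{Balinski1989} and \citet{Csiszar1991} axiomatized matrix scaling and entropic projection, with the linear constraints given in advance. For unrestricted matrices, Theorem~\ref{thm:sinkhorn} is close to the classical results on bisymmetry \citep{Aczel1996}. Here only reciprocal matrices are available, so rows cannot be varied independently.

Sections~\ref{sec:pc} and \ref{sec:ot} recall what is needed from the two theories. Section~\ref{sec:results} states the results, Section~\ref{sec:num} gives a numerical example which answers the question about $I_H$, and Section~\ref{sec:end} discusses the limits of the analysis. The proofs are collected in the Appendix.

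\section{Pairwise comparisons}\label{sec:pc}

A \emph{pairwise comparison matrix} is a positive matrix $\A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$. The set of these matrices, of all orders, is $\mathcal A$. The matrix is \emph{consistent} if $a_{ij}a_{jk}a_{ki}=1$ for every triad $i,j,k$. We write $\A^{(t)}=(a_{ij}^t)$, so that $\A^{(-1)}=\A^\top$. For $t>0$, replacing $\A$ by $\A^{(t)}$ changes the unit in which the logarithms of the judgments are expressed.

\subsection{Priority vector}

The \emph{errors} of a positive vector $\mathbf w$ are $\varepsilon_{ij}=a_{ij}w_j/w_i$. The eigenvector equation $\A\mathbf w=\lambda_{\max}\mathbf w$ can be written as
\begin{equation}\label{eq:saaty}
\frac1n\sum_{j=1}^n\varepsilon_{ij}=\frac{\lambda_{\max}}{n}\qquad\forall i .
\end{equation}
Thus the eigenvector equalizes the arithmetic means of the errors across rows. The geometric mean method equalizes their geometric means, whose common value is always $1$.

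\subsection{Consistency}

The two standard indices are $CI=(\lambda_{\max}-n)/(n-1)$ and $GCI=\frac{2}{(n-1)(n-2)}\sum_{i<j}\log^2\varepsilon_{ij}$, where the errors are those of the geometric mean method. We use them in the normalized forms
\begin{equation}\label{eq:V}
V_t(\A)=\frac1{t^2}\log\frac{\lambda_{\max}(\A^{(t)})}{n}\quad(t\ne0),\qquad
V_0(\A)=\frac{1}{2n^2}\sum_{i,j}\log^2\varepsilon_{ij}.
\end{equation}
For each order, $V_t$ is an increasing function of $CI(\A^{(t)})$, and $V_0$ is a multiple of $GCI$. Also, $V_0=n^{-3}\sum_{i<j<k}\log^2(a_{ij}a_{jk}a_{ki})$ \citep{Brunelli2013}.

We need two classical facts. First, $\lambda_{\max}\ge n$, with equality exactly for consistent matrices \citep{Saaty1977}. Second, $r\mapsto\log\lambda_{\max}(\A^{(r)})$ is convex \citep{Kingman1961}. Hence, for every real $t$ and every inconsistent $\A$,
\begin{equation}\label{eq:ray}
r\mapsto V_t(\A^{(r)})\ \text{ increases strictly from $0$ to $\infty$ on }[0,\infty).
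\end{equation}

Three properties of an index $I$ will be used. The first two are numbered as in \citet{BL2026}. The third is the Pareto principle for triads advocated by \citet{BrunelliFedrizzi2024}, which we take in the following form.
\begin{itemize}
\item[P1:] (\emph{Null inconsistency}) $I$ vanishes exactly on the consistent matrices.
\item[P6:] (\emph{Transposition invariance}) $I(\A^\top)=I(\A)$ for all $\A\in\mathcal A$.
\item[PD:] (\emph{Pareto dominance}) If $\A$ and $\B$ have the same order and $|\log a_{ij}a_{jk}a_{ki}|\ge|\log b_{ij}b_{jk}b_{ki}|$ for all $i,j,k$, then $I(\A)\ge I(\B)$.
\end{itemize}
Property P6 says only that it should not matter whether the expert is asked how many times better, or how many times worse, one alternative is than another.

\section{Optimal transport theory}\label{sec:ot}

Given costs $c_{ij}=-\log a_{ij}$ and a differentiable, strictly convex function $h$ on an interval, the regularized transport problem with unit marginals is
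\begin{equation}\tag{OT$_h$}\label{eq:OT}
\text{minimize }\sum_{i,j}\big(c_{ij}s_{ij}+h(s_{ij})\big)\quad\text{subject to}\quad\sum_j s_{ij}=1\ \ \forall i,\qquad\sum_i s_{ij}=1\ \ \forall j;
\end{equation}
see \citet{Dessein2018}. Entries range over the domain of $h$, so plans may be signed if this domain contains negative numbers. By convexity, a feasible plan is the unique solution whenever $c_{ij}+h'(s_{ij})=y_i+x_j$ for some \emph{potentials} $x,y$.

Every positive matrix has a unique doubly stochastic scaling $\mathbf S=\mathbf D_1\A\mathbf D_2$ with $\mathbf D_1,\mathbf D_2$ positive and diagonal \citep{Sinkhorn1964}. It solves \eqref{eq:OT} for $h(s)=s\log s$. \citet{BL2026} proposed the weights $(d^{(2)}_i/d^{(1)}_i)^{1/2}$, formed from the two diagonals, and the index $I_H(\A)=1+\sum_{i,j}s_{ij}\log s_{ij}/(n\log n)$.

The quantities \eqref{eq:V} are also transport values. For $h(s)=(ns-1)^2/(2n)$, the solution of \eqref{eq:OT} is $s_{ij}=(1+\log\varepsilon_{ij})/n$, with the errors of the geometric mean method, and the optimal value is $-nV_0$. Moreover, by the variational formula for the Perron root \citep[cf.][]{Donsker1975},
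\[
\log\lambda_{\max}(\A^{(t)})=\max\sum_{i,j}s_{ij}\Big(t\log a_{ij}-\log\frac{s_{ij}}{\sum_k s_{ik}}\Big),
\]
where the maximum is over nonnegative plans of mass one whose two marginals are equal. These two formulas serve only to interpret the results.

\section{From means to transport}\label{sec:results}

We now replace the arithmetic mean in \eqref{eq:saaty} by a general one. It is convenient to average the logarithms of the errors. Let $\mathcal P$ be the set of finitely supported probability distributions on $\R$.

\begin{definition}[Regular mean]
A function $\Psi:\mathcal P\to\R$ is a regular mean if $\Psi(\delta_c)=c$ for all $c$ and there is a function $p:\mathcal P\times\R\to(0,\infty)$ with the following property. For each $k$, writing $\mu=\sum_{j=1}^k m_j\delta_{z_j}$, the values $\Psi(\mu)$ and $p(\mu,s)$ are jointly continuous in the probabilities $m_j\ge0$, the points $z_j$ and $s$, and
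\[
\frac{\partial\Psi(\mu)}{\partial z_j}=m_j\,p(\mu,z_j).
\]
The mean is homogeneous if adding a constant to all $z_j$ adds that constant to $\Psi$.
\end{definition}

So a regular mean is a smooth, strictly increasing weighted mean, and $p$ is its sensitivity per unit of weight. We write $\Psi(z_1,\dots,z_n)$ when the weights are equal. The power mean of order $t\neq0$ of the errors corresponds to $\Psi_t(\mu)=t^{-1}\log\int e^{tz}d\mu$, and their geometric mean to $\Psi_0(\mu)=\int z\,d\mu$. Other regular means include all quasi-arithmetic means whose generator has a continuous positive derivative, and all convex combinations of regular means.

\begin{proposition}\label{prop:exist}
Let $\Psi$ be a regular mean and $\A\in\mathcal A$. There are a unique number $\Lambda(\A)$ and a positive vector $\mathbf w$, unique up to a factor, such that
\begin{equation}\label{eq:eig}
\Psi(\log\varepsilon_{i1},\dots,\log\varepsilon_{in})=\Lambda(\A)\qquad\forall i.
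\end{equation}
Moreover, $\Lambda(\A)=\min_{\mathbf w}\max_i\Psi(\log\varepsilon_{i1},\dots,\log\varepsilon_{in})$.
\end{proposition}

Each regular mean therefore gives a prioritization method and a candidate inconsistency index. For $\Psi_t$ we have $\Lambda=tV_t$. For some means, such as $\Psi_0$, the function $\Lambda$ is identically zero and carries no information.

\subsection{Consistency}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\Psi$ be a regular mean with $\Lambda\not\equiv0$. The following conditions are equivalent:
\begin{enumerate}
\item $\Lambda$ satisfies P6;
\item for every value $\lambda$ of $\Lambda$ there are $t\in\R$ and $\kappa\ge0$ such that, for all $\A\in\mathcal A$,
\[
\Lambda(\A)=\lambda\iff V_t(\A)=\kappa .
\]
\end{enumerate}
If they hold, then $\Lambda$ satisfies P1 and does not change sign, and $|\Lambda(\A)|\le|\lambda|$ if and only if $V_t(\A)\le\kappa$. Furthermore, $t$ can be chosen so that, whenever $t\ne0$ and $\Lambda(\A)=\lambda$, the vector $(w_1^t,\dots,w_n^t)$ is the Perron vector of $\A^{(t)}$.
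\end{theorem}

Thus every acceptance threshold based on such an index is a threshold on $CI(\A^{(t)})$ or on $GCI(\A)$. The case $t=0$ may be unexpected, because the geometric mean gives $\Lambda\equiv0$. It is realized by a different mean.

\begin{example}\label{ex:gci}
Let $e=\int z\,d\mu$ and $z_+=\max\{z,0\}$. Define $\Psi(\mu)$ as the solution $\lambda\ge e$ of
\[
\lambda_+^2+(\lambda-e)+(\lambda-e)^2=\int z_+^2\,d\mu .
\]
The left side increases strictly from $e_+^2\le\int z_+^2d\mu$, so the solution exists and is unique. The mean is regular, with $p(\mu,s)=(2s_++1+2(\lambda-e))/(2\lambda_++1+2(\lambda-e))$.

Now average this equation over the rows of \eqref{eq:eig}. The matrix $z_{ij}=\log\varepsilon_{ij}$ is skew-symmetric, so its row averages $e_i$ sum to zero and $\Lambda\ge0$. We obtain
\[
2\Lambda^2+\Lambda=\frac1{2n^2}\sum_{i,j}z_{ij}^2-\frac1n\sum_i e_i^2=V_0(\A).
\]
Hence an increasing function of $GCI$ is a nonlinear eigenvalue of $\A$.
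\end{example}

Pareto dominance selects this case.

\begin{theorem}\label{thm:gci}
Let $\Psi$ be a regular mean such that $\Lambda\not\equiv0$ satisfies P6. Then $|\Lambda|$ satisfies PD if and only if it is a strictly increasing function of $V_0$.
\end{theorem}

\subsection{Priority vectors}

For a homogeneous mean, \eqref{eq:eig} says that the weights $w_i$ are proportional to the means of their indirect estimates $a_{i1}w_1,\dots,a_{in}w_n$. This is the fixed-point requirement of \citet{Saaty2003}, without the assumption that the mean is a sum. That assumption turns out to follow from P6.

\begin{theorem}\label{thm:ev}
Let $\Psi$ be a homogeneous regular mean. Then $\Lambda$ is not identically zero and satisfies P6 if and only if $\Psi=\Psi_t$ for some $t\ne0$. In that case $(w_1^t,\dots,w_n^t)$ is the Perron vector of $\A^{(t)}$ for every $\A$.
\end{theorem}

Up to the unit of the judgments, only the right eigenvector ($t=1$) and the inverse left eigenvector ($t=-1$) remain. In particular, the right--left asymmetry of the method \citep{Johnson1979,Bozoki2026} cannot be removed by choosing another homogeneous regular mean, unless the index is lost or comes to depend on the direction of the questions.

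The alternative of \citet{BL2026} is to normalize rows and columns together. The next result determines when this is possible.

\begin{theorem}[Converse of Sinkhorn's theorem]\label{thm:sinkhorn}
For a regular mean $\Psi$, the following conditions are equivalent:
\begin{enumerate}
\item for every $\A\in\mathcal A$ there are positive diagonal matrices $\mathbf D_1,\mathbf D_2$ such that $\Psi$ vanishes on every row and column of the matrix $z_{ij}=\log(\mathbf D_1\A\mathbf D_2)_{ij}$;
\item there is a $C^1$ function $\Phi$ with $\Phi(0)=0$ and $\Phi'>0$ such that $\Psi(\mu)=0\iff\int\Phi\,d\mu=0$.
\end{enumerate}
If they hold, then $s_{ij}=(1+\Phi(z_{ij}))/n$ is the solution of \eqref{eq:OT} with $h'(s)=\Phi^{-1}(ns-1)$, and the logarithms of the diagonals of $\mathbf D_1,\mathbf D_2$ are its potentials.
\end{theorem}

\begin{corollary}\label{cor:entropy}
Suppose that $\Psi$ satisfies the conditions of Theorem~\ref{thm:sinkhorn}, and that $\Lambda\not\equiv0$ satisfies P6. Then there is $t\ne0$ such that, for every $\A$, the matrix $\frac1n(\mathbf D_1\A\mathbf D_2)^{(t)}$ is the Sinkhorn scaling of $\A^{(t)}$.
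\end{corollary}

\subsection{Interpretation of the results}

Transport enters the proofs in a concrete way. The sensitivities of $\Lambda$ to the judgments are given by a transport plan with equal marginals. Property P6 says that the plans of $\A$ and $\A^\top$ add up to a symmetric matrix, and the existence of a two-sided scaling leads to an identity of the same form. We test this identity on pairs of alternatives of zero weight, in the spirit of the influence function of \citet{Hampel1974}. The outcome is a functional equation for $p$, which can be solved.

\begin{note}\label{note:mv}
Theorem~\ref{thm:ev} cannot be proved by an expansion near consistency. Take $\Psi=\text{expectation}+\gamma\cdot\text{variance}$ with $\gamma>0$. It is homogeneous, and it is increasing on samples of range less than $1/(2\gamma)$, though not everywhere. By a diagonal similarity, let $\bL=(\log a_{ij})$ have zero row sums. Put $q_i=\frac1n\sum_j\log^2a_{ij}$, with average $\bar q$. For $x=\log\mathbf w$ with zero sum, \eqref{eq:eig} becomes
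\[
\big(\mathbf I-\tfrac{2\gamma}{n}\bL\big)x=\gamma(q-\bar q\mathbf 1),\qquad\Lambda=\gamma\big(\bar q+\|x\|^2/n\big).
\]
Since $\bL$ is skew-symmetric, $\|x\|$ is unchanged when $\bL$ is replaced by $-\bL$. Hence P6 holds.
\end{note}

\section{Numerical example}\label{sec:num}

Theorem~\ref{thm:gci} implies that $CI$ violates PD. The matrices used in its proof also answer the question left open by \citet{BL2026}. Let
\[
\mathbf C(\alpha,\beta)=\begin{pmatrix}
1&\alpha&\beta&1/\beta&1/\alpha\\
1/\alpha&1&\alpha&\beta&1/\beta\\
1/\beta&1/\alpha&1&\alpha&\beta\\
\beta&1/\beta&1/\alpha&1&\alpha\\
\alpha&\beta&1/\beta&1/\alpha&1
\end{pmatrix}.
\]
Up to orientation, five of its triads have product $\alpha^2/\beta$ and the other five have product $\alpha\beta^2$. Its Perron root is the common row sum, and its Sinkhorn scaling is the matrix divided by that sum. Two choices on Saaty's scale give the following values.

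\begin{center}
\begin{tabular}{lcccccc}
\toprule
&$\alpha^2/\beta$&$\alpha\beta^2$&$\lambda_{\max}$&$CI$&$I_H$&$GCI$\\
\midrule
$\mathbf C(8,1/3)$&$192$&$8/9$&$299/24$&$1.8646$&$0.3956$&$4.6092$\\
$\mathbf C(7,1/4)$&$196$&$7/16$&$347/28$&$1.8482$&$0.3657$&$4.7570$\\
\bottomrule
\end{tabular}
\end{center}

In the second matrix every triad is strictly farther from $1$, and on the same side of it. Nevertheless, both $CI$ and $I_H$ decrease. Therefore $I_H$ does not satisfy PD.

\section{Discussion and conclusions}\label{sec:end}

Transposition invariance is usually regarded as a harmless requirement. For indices that equalize a mean of the errors across rows, it leaves only the two indices that dominate practice. The choice between them reduces to a choice between homogeneity of the mean and Pareto dominance, and by Theorems~\ref{thm:gci} and \ref{thm:ev} one cannot have both. The connection with optimal transport also becomes a necessity: every two-sided normalization by a regular mean solves a transport problem, and only the entropic one comes with a nontrivial, transposition-invariant eigenvalue.

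The hypotheses mark the limits of these conclusions. We do not classify indices of other forms, such as direct aggregations of triads. We use unbounded judgments, and Note~\ref{note:mv} shows that further solutions exist on a bounded scale. We also use matrices of all orders and a differentiable mean, which leaves out rank-dependent means. Whether the results hold for one sufficiently large order, or for means that are only continuous, remains open.

\appendix
\section{Proofs}

All random variables take finitely many values. We write $\Psi(X)$ and $p_X(s)$ for $\Psi(\mu)$ and $p(\mu,s)$, where $\mu$ is the law of $X$, and we put $Z_\lambda=\{X:\Psi(X)=\lambda\}$.

Since $p>0$, the value $\Psi(X)$ increases strictly when $X$ increases with positive probability, and $\min X\le\Psi(X)\le\max X$. So for all $X$ and $\lambda$ there is exactly one $c$ with $X+c\in Z_\lambda$. This $c$ is continuous in $\lambda$ and in the values and probabilities of $X$, and it is $C^1$ in the values. In particular, if $Z_\lambda\subseteq\{X:\E\Phi(X)=0\}$ for a strictly increasing $\Phi$, then the two sets coincide.

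Along a $C^1$ curve in $Z_\lambda$, on a fixed finite probability space,
\begin{equation}\label{eq:tangent}
\E\big[p_X(X)\dot X\big]=0 .
\end{equation}
Every $X\in Z_\lambda$ is joined to the constant $\lambda$ by such a curve, of the form $\tau X+c(\tau)$. Suppose that $\phi-2\gamma(\E X-\lambda)$ is a multiple of $p_X$ for every $X\in Z_\lambda$, where the continuous function $\phi$ and the number $\gamma$ are fixed. Integrating \eqref{eq:tangent} then gives
\begin{equation}\label{eq:integrate}
\E\int_\lambda^X\phi(s)\,ds=\gamma(\E X-\lambda)^2\qquad\forall X\in Z_\lambda .
\end{equation}

\subsection*{Weighted matrices}

A \emph{weighted matrix} is a pair $(\bL,m)$, where $\bL=(\ell_{ij})$ is skew-symmetric and $m$ is a probability vector of \emph{masses}, possibly with zero entries. We denote by $J$ a random index with law $m$, and put $\|\bL\|=\max|\ell_{ij}|$. A matrix $\A$ corresponds to $\ell_{ij}=\log a_{ij}$ with equal masses. Proposition~\ref{prop:exist} is this special case of the next lemma, with $x=\log\mathbf w$.

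\begin{lemma}\label{lem:eig}
Let $T_i(x)=\Psi(\ell_{iJ}+x_J-x_i)$. There are a unique $\lambda=\Lambda(\bL,m)$ and a vector $x$, unique up to an additive constant, with $T_i(x)=\lambda$ for all $i$. They are continuous in $(\bL,m)$, and $\min_iT_i(x')\le\lambda\le\max_iT_i(x')$ for every $x'$.
\end{lemma}

\begin{proof}
If $x_i-x_k>2\|\bL\|$, then $T_i(x)<T_k(x)$ by monotonicity. Fix $R>2\|\bL\|$, and let $\bar T$ be the average of the $T_i$. Map $x\in[0,R]^n$ to the projection of $(x_i+T_i(x)-\bar T(x))_i$ onto this cube. By Brouwer's theorem there is a fixed point. If the $T_i$ were not all equal there, we would have $T_i>\bar T>T_k$ for some $i,k$. This forces $x_i=R$ and $x_k=0$, a contradiction. So a solution $(x,\lambda)$ exists.

Given $x'$, let $i$ maximize $x'-x$ over the support of $m$. Then $T_i(x')\le\lambda$, strictly unless $x'-x$ is constant on the support. A minimizing index gives the opposite inequality. This proves the bounds, the uniqueness of $\lambda$, and the uniqueness of $x$ on the support. Each remaining $x_i$ is determined by its own equation. Continuity follows from uniqueness and the bound $|x_i-x_k|\le2\|\bL\|$.
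\end{proof}

An alternative can be split into \emph{clones}, which have identical comparisons and share its mass. By uniqueness, this does not change the solution.

We treat two settings together.
\begin{itemize}
\item[(E)] $\Lambda$ satisfies P6. Put $\sigma=1$, $\lambda=\Lambda(\bL,m)$, $X_{ij}=\ell_{ij}+x_j-x_i$ and $Y_{ij}=\ell_{ji}+y_j-y_i$.
\item[(S)] Condition 1 of Theorem~\ref{thm:sinkhorn} holds. Put $\sigma=-1$, $\lambda=0$, $X_{ij}=y_i+\ell_{ij}+x_j$ and $Y_{ij}=X_{ji}$.
\end{itemize}
We call $\lambda$ the \emph{level}, and write $X_i=X_{iJ}$, $Y_i=Y_{iJ}$ and $v=x+y$. In both settings,
\begin{equation}\label{eq:XY}
X_{ij}+Y_{ij}=v_j-\sigma v_i .
\end{equation}

\begin{lemma}\label{lem:plan}
In either setting, every weighted matrix admits $x,y$ with $X_i,Y_i\in Z_\lambda$ for all $i$. The numbers $X_{ij},Y_{ij}$ are unique and continuous in $(\bL,m)$. There are unique multipliers $\pi_i,\tilde\pi_i$, all positive, such that $f_i=\pi_ip_{X_i}$ and $g_i=\tilde\pi_ip_{Y_i}$ satisfy, for all $i$,
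\begin{align}
\text{in (E):}\quad&\E f_i(X_{iJ})=\E f_J(X_{Ji}),\quad \E g_i(Y_{iJ})=\E g_J(Y_{Ji}),\quad\E\pi_J=\E\tilde\pi_J=1;\label{eq:balE}\\
\text{in (S):}\quad&\E f_i(X_{iJ})=\E g_J(Y_{Ji}),\quad \E g_i(Y_{iJ})=\E f_J(X_{Ji}),\quad\E(\pi_J+\tilde\pi_J)=1.\label{eq:balS}
\end{align}
Moreover, for all $i,j$, including those of zero mass,
\begin{equation}\label{eq:sym}
f_i(X_{ij})+g_i(Y_{ij})=f_j(X_{ji})+g_j(Y_{ji}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Solutions.} Cloning turns positive rational masses into equal ones. In (E), P6 and continuity therefore give $\Lambda(-\bL,m)=\Lambda(\bL,m)$ for all $m$, and we apply Lemma~\ref{lem:eig} to $\bL$ and $-\bL$.

In (S), clones receive equal values of $x$ and of $y$ by strict monotonicity. So solutions exist for positive rational masses. Monotonicity also gives $|x_i-x_k|,|y_i-y_k|\le2\|\bL\|$ and $\min X_i\le0\le\max X_i$. Hence solutions with $x_1=0$ are bounded, and solutions for all $m$ are obtained as limits.

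For uniqueness, write the difference of two solutions as $X'_{ij}-X_{ij}=\xi_i-\zeta_j$. Consider the largest of the numbers $\xi_i,\zeta_j$ on the support, say $\xi_i$; the other case is symmetric. The equation of row $i$ forces $\zeta_j=\xi_i$ on the support. The other row equations, and then the column equations, force all the numbers to be equal. Continuity follows from uniqueness and boundedness.

\emph{Multipliers.} On the support, the first condition in \eqref{eq:balE} says that $(m_i\pi_i)$ is stationary for the irreducible Markov chain with rates $m_jp_{X_i}(X_{ij})$. The second is analogous. Likewise, \eqref{eq:balS} says that $(m_i\pi_i,m_j\tilde\pi_j)$ is stationary for the chain that moves from row $i$ to column $j$ at rate $m_jp_{X_i}(X_{ij})$, and back at rate $m_ip_{Y_j}(Y_{ji})$. Off the support, the equations give the multipliers explicitly. So the multipliers are unique and positive. The equations also bound them by the ratio of the largest to the smallest value of $p$ involved. Hence they are continuous in $(\bL,m)$.

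\emph{Symmetry.} Let all masses be positive, and fix the additive constants. The maximum arguments used for uniqueness apply also to the linearized equations, and show that the Jacobian in the unknowns is injective. By the implicit function theorem, applied in (S) to $2n-1$ independent equations, the solution is $C^1$ in $\bL$.

Differentiate in a skew-symmetric direction $\dot\bL$. Multiply the equation of $X_i$ by $m_i\pi_i$, multiply that of $Y_i$ by $-m_i\tilde\pi_i$, and add. By \eqref{eq:balE} or \eqref{eq:balS}, the terms in $\dot x,\dot y,\dot\lambda$ cancel. What remains is
\[
\sum_{i,j}m_im_j\big(f_i(X_{ij})+g_i(Y_{ij})\big)\dot\ell_{ij}=0 .
\]
This is \eqref{eq:sym} for positive masses. Continuity extends it to all masses.
\end{proof}

\subsection*{Probes}

Fix a \emph{base}, that is, a weighted matrix with positive masses, together with its $x,y,v,\lambda$. A \emph{probe} $\theta$ is the joint law of a pair $(X,J)$ such that $X\in Z_\lambda$ and $J$ has law $m$. Its \emph{position} is the unique number $a$ such that
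\[
Y:=v_J-\sigma a-X\in Z_\lambda .
\]

A probe can be inserted in the base. Split the alternatives into clones, one for each atom of $(X,J)$, and add an alternative $0$ of zero mass with $\ell_{0J}=X-x_J$. The data of the old alternatives do not change. By \eqref{eq:XY}, the new one has $X_0=X$, $Y_0=Y$ and $v_0=a$. By \eqref{eq:balE} or \eqref{eq:balS}, its functions $f_0,g_0$ depend only on $\theta$. We call them $f_\theta,g_\theta$. They are positive multiples of $p_X$ and $p_Y$.

Every law in $Z_\lambda$ is the law of $X$ for some probe. Each alternative $i$ of the base gives the probe $(X_i,J)$, which has position $v_i$ and functions $f_i,g_i$.

Two probes $\theta,\eta$, with positions $a,b$, can be inserted together after a common splitting, and their mutual comparison is arbitrary. Therefore \eqref{eq:sym} gives, for all $s\in\R$,
\begin{align}
\text{in (E):}\quad&f_\theta(s)+g_\theta(b-a-s)=f_\eta(-s)+g_\eta(a-b+s),\label{eq:FE}\\
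\text{in (S):}\quad&f_\theta(s)+g_\theta(a+b-s)=f_\eta(a+b-s)+g_\eta(s).\label{eq:FS}
\end{align}

Any two probes, realized on one space, are joined by a path of probes $X_\tau=(1-\tau)X+\tau X'+c(\tau)$. So the set $\Omega$ of positions is an interval. We call the base \emph{rich} if the differences $v_i-v_j$ generate a dense subgroup of $\R$. In that case $\Omega$ is not a single point.

\begin{lemma}\label{lem:rich}
If $\Omega$ is not a single point, there are rich bases with levels arbitrarily close to $\lambda$.
\end{lemma}

\begin{proof}
Take a path of probes $\theta_\tau$ whose ends have different positions. Insert $\theta_0,\theta_1,\theta_\tau$ as alternatives $i,j,k$, with $\ell=0$ between them. Give each of them mass $\delta$, and multiply the other masses by $1-3\delta$. For small $\delta$, the ratio $(v_k-v_i)/(v_j-v_i)$ is continuous in $(\delta,\tau)$. At $\delta=0$ it equals $0$ for $\tau=0$ and $1$ for $\tau=1$. So for every small $\delta>0$ it is irrational for some $\tau$, and the corresponding base is rich. Its level tends to $\lambda$ as $\delta\to0$.
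\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:rigid}
For a rich base, in either setting, at least one of the following holds:
\begin{itemize}
\item[(a)] $f_\theta-f_\eta$ is a constant function for all probes $\theta,\eta$;
\item[(b)] there is $t\ne0$ such that $p_X\in\operatorname{span}\{1,e^{ts}\}$ for all $X\in Z_\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f\equiv f'$ if $f-f'$ is constant.

\emph{Step 1: a translation rule.} Both \eqref{eq:FE} and \eqref{eq:FS} have the form
\begin{equation}\label{eq:form}
f_\theta(s)+G_\theta(b-s)=U_\eta(s)+W_\eta(s+\sigma a),
\end{equation}
where each function depends only on the probe in its subscript. For small $h$, choose $\eta,\eta'$ with positions $b,b+h$. Subtract \eqref{eq:form} at $(\eta,s)$ from \eqref{eq:form} at $(\eta',s+h)$. This gives
\[
f_\theta(s+h)-f_\theta(s)=U^h(s)+W^h(s+\sigma a),
\]
where $U^h,W^h$ do not depend on $\theta$. A function whose small increments all vanish is constant. Hence $f_\theta$ is determined up to a constant by its position $a$, and we denote it by $f_a$. For the same reason,
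\begin{equation}\label{eq:rule}
(f_{a+k}-f_{a'+k})(s)\equiv(f_a-f_{a'})(s+\sigma k)
\end{equation}
whenever the four positions lie in $\Omega$.

\emph{Step 2: one law at many positions.} If $p_X$ is constant for every $X\in Z_\lambda$, then (a) holds. Otherwise, take $N\in Z_\lambda$ such that $q=p_N$ is not constant. The periods of $q$ form a proper closed subgroup of $\R$. By richness, some $d=v_i-v_j$ is not a period. So there are $u,u'$ with
\[
\Delta:=\int_{u'}^{u'+d}q-\int_u^{u+d}q\ne0 .
\]

For small $\delta>0$, define $(N_1,N_2,J)$ as follows. With probability $\delta$ it equals $(u+d,\,u'+d,\,i)$, and with probability $\delta$ it equals $(u',u,j)$. On the remaining event, $N_1=N_2$ has the law of $N$, and $J$ is distributed so that its overall law is $m$.

On the two special events, $v_J-N_1$ and $v_J-N_2$ take the values $v_j-u$ and $v_j-u'$ in opposite orders. They therefore have the same law. After adding one constant $c'$ to both, we obtain two probes with the same law of $X$. Their variables $Y$ are $N_1-c'-\sigma a_1$ and $N_2-c'-\sigma a_2$, where $a_1,a_2$ are their positions.

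Let $N_1+c_\delta\in Z_\lambda$, so that $c_\delta\to0$ as $\delta\to0$. The law of $N_2$ is obtained from that of $N_1$ by moving mass $\delta$ from $u+d$ to $u$, and mass $\delta$ from $u'$ to $u'+d$. Integrating the derivative of $\Psi$ along these moves, and using the continuity of $p$, we get
\[
\Psi(N_2+c_\delta)-\Psi(N_1+c_\delta)=\delta\,(\Delta+o(1))\ne0
\]
for small $\delta$. Hence $a_1\ne a_2$. Mixtures of the two joint laws are probes with the same law of $X$, and their positions cover a nonempty open interval $\Omega_0$. With $\phi=p_X$, we conclude that $f_a\equiv\pi(a)\phi$ on $\Omega_0$, for some numbers $\pi(a)$.

\emph{Step 3: conclusion.} Suppose that $f_a\equiv f_{a'}$ for all $a,a'\in\Omega_0$. By \eqref{eq:rule}, the same holds for any two positions at distance less than the length of $\Omega_0$. As $\Omega$ is an interval, (a) follows.

Otherwise, $\phi$ is not constant and $\pi(a)\ne\pi(a')$ for some $a,a'\in\Omega_0$. By \eqref{eq:rule}, all small translates of $\phi$ lie in $H=\operatorname{span}\{1,\phi\}$. So $H$ is invariant under all translations. For small $h>0$, the function $s\mapsto\int_0^h\phi(s+k)\,dk$ is a nonconstant $C^1$ element of $H$. Thus $\phi$ is $C^1$ and $\phi'\in H$, that is, $\phi'=t\phi+\text{const}$. A nonconstant affine function cannot be positive on $\R$, so $t\ne0$ and $H=\operatorname{span}\{1,e^{ts}\}$.

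By \eqref{eq:rule}, $f_b-f_{b'}\in H$ for any two positions at distance less than the length of $\Omega_0$. Hence every $f_\theta$ lies in $H$, which gives (b).
\end{proof}

\subsection*{The two types of level}

Let $\phi_\lambda=p(\delta_\lambda,\cdot)$ and $\Phi_\lambda(z)=\int_\lambda^z\phi_\lambda$. Differentiating $\Psi(\delta_c)=c$ gives $\phi_\lambda(\lambda)=1$. We call $\lambda$
\begin{itemize}
\item \emph{entropic} if $\phi_\lambda(s)=e^{t(s-\lambda)}$ for some real $t$, and $\E\Phi_\lambda(X)=0$ on $Z_\lambda$;
\item \emph{quadratic} if $\phi_\lambda(s)-\phi_\lambda(-s)=2\gamma s$ for some real $\gamma$, and $\E\Phi_\lambda(X)=\gamma(\E X-\lambda)^2$ on $Z_\lambda$.
\end{itemize}

\begin{lemma}\label{lem:types}
In setting (E), if $\Lambda\not\equiv0$, every value of $\Lambda$ is entropic or quadratic.
\end{lemma}

\begin{proof}
First let $\lambda$ be the level of a rich base, and apply Lemma~\ref{lem:rigid}.

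\emph{Case (a).} Divide all $f_\theta,g_\theta$ by one positive constant, so that the constant probe $X=\lambda$ has $f=\phi_\lambda$. Then $f_\theta=\phi_\lambda+\alpha_\theta$. With $\chi(s)=\phi_\lambda(s)-\phi_\lambda(-s)$, equation \eqref{eq:form} reads
\[
\chi(s)+\alpha_\theta-\alpha_\eta=W_\eta(s+a)-G_\theta(b-s).
\]
For small $h,k$, take $\theta,\theta',\eta,\eta'$ at positions $a,a-k,b,b+h$. Add this equation at $(\theta,\eta,s)$ and $(\theta',\eta',s+h+k)$, and subtract it at $(\theta',\eta,s+k)$ and $(\theta,\eta',s+h)$. We obtain
\[
\chi(s)+\chi(s+h+k)=\chi(s+h)+\chi(s+k).
\]
As $\chi$ is continuous and odd, $\chi(s)=2\gamma s$. The first condition in \eqref{eq:balE} is $\E f_\theta(X)=\E f_J(-X)$, that is, $2\gamma\E X+\alpha_\theta=\E\alpha_J$. Comparison with the constant probe gives $\alpha_\theta=-2\gamma(\E X-\lambda)$. By \eqref{eq:integrate}, $\lambda$ is quadratic.

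\emph{Case (b).} Write $f_\theta=A_\theta e^{ts}+B_\theta$ and $g_\theta=\tilde A_\theta e^{ts}+\tilde B_\theta$. All coefficients are nonnegative, because the functions are positive. Comparing coefficients in \eqref{eq:FE} gives $A_\theta e^{-ta}=\tilde A_\eta e^{-tb}$, and shows that $B_\theta+\tilde B_\theta$ does not depend on $\theta$. So $A_\theta=\tilde A_\theta=Ce^{ta}$ for a constant $C$. If $C=0$, we are in case (a).

If $C>0$, then $p_X$ is proportional to $e^{ts}+\rho(X)$, where $\rho(X)\ge0$ depends only on the law of $X$. Since $\E X+\E Y=\E v_J-a$, there is a constant $D$ such that every probe satisfies
\begin{equation}\label{eq:rho}
\rho(X)+\rho(Y)=D\,e^{t\E X}e^{t\E Y}.
\end{equation}

We show that $D=0$. Take a probe for which $X$ has three distinct values on the event $\{J=1\}$. On this event $e^{tY}$ is a multiple of $e^{-tX}$. Hence the random variables $1,e^{tX},e^{tY}$ are linearly independent.

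Keep the probability space fixed, and let $X$ vary on the $C^1$ hypersurface $Z_\lambda$. Then $a$ and $Y$ are $C^1$ functions of $X$, and \eqref{eq:tangent} gives
\begin{equation}\label{eq:two}
\E\big[(e^{tX}+\rho(X))\dot X\big]=0,\qquad\E\big[(e^{tY}+\rho(Y))\dot Y\big]=0,\qquad\dot Y=-\dot a-\dot X.
\end{equation}
The first equation defines the tangent space. The other two show that $\dot a$ is a nonzero multiple of $\E[(e^{tY}+\rho(Y))\dot X]$. By linear independence, $\E\dot X$ and $\dot a$ are independent linear forms on the tangent space. So $\E X$ and $\E Y$ are two of the coordinates of a $C^1$ chart, whose range we take to be a box.

By \eqref{eq:two}, $d(\E e^{tX})=-t\rho(X)\,d(\E X)$. Thus $\E e^{tX}$ is a function of the coordinate $\E X$ alone, and so is its derivative $-t\rho(X)$. Similarly, $\rho(Y)$ is a function of $\E Y$ alone. The mixed differences of the left side of \eqref{eq:rho} therefore vanish, and $D=0$. It follows that $\rho=0$ on all of $Z_\lambda$. By \eqref{eq:integrate}, $\lambda$ is entropic.

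\emph{Other levels.} Each type is preserved under limits. Indeed, if $\lambda_k\to\lambda$, then $\phi_{\lambda_k}\to\phi_\lambda$ locally uniformly, so the parameters $t$ or $\gamma$ converge. Also, each $X\in Z_\lambda$ is a limit of translates $X+c_k\in Z_{\lambda_k}$.

If a base has $\Omega=\{a\}$, then all $v_i$ equal $a$, and $Y=-X$ for every probe. The constant probe then gives $\lambda=0$. By Lemma~\ref{lem:rich}, every nonzero level is therefore a limit of levels of rich bases. Finally, $0$ is a limit of nonzero levels, because $r\mapsto\Lambda(\A^{(r)})$ is continuous, vanishes at $r=0$, and is not identically zero for some $\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition 2 implies condition 1, because each $V_t$ satisfies P6. Assume condition 1, and let $\lambda$ be a value of $\Lambda$. An entropic level with $t=0$ is quadratic, so Lemma~\ref{lem:types} leaves two cases.

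\emph{Entropic levels with $t\ne0$.} Here $Z_\lambda=\{X:\E e^{tX}=e^{t\lambda}\}$. So $\Lambda(\A)=\lambda$ if and only if some positive $\mathbf w$ satisfies $\sum_ja_{ij}^tw_j^t=ne^{t\lambda}w_i^t$ for all $i$. By Perron's theorem, this is equivalent to $V_t(\A)=\lambda/t$, and $(w_i^t)$ is then the Perron vector.

\emph{Quadratic levels.} Here $\Phi_\lambda(z)+\Phi_\lambda(-z)=2\Phi_\lambda(0)+\gamma z^2$. For a weighted matrix, put $e_i=\E X_i$ and
\[
V_0(\bL,m)=\tfrac12\sum_{i,j}m_im_j(X_{ij}-e_i+e_j)^2=\tfrac12\sum_{i,j}m_im_jX_{ij}^2-\sum_im_ie_i^2 .
\]
This does not depend on $x$, and it extends \eqref{eq:V}. It is continuous and quadratic in $\bL$, and it is positive if the support of $m$ contains an inconsistent triad.

Suppose that the weighted matrix has level $\lambda$, and average the identities $\E\Phi_\lambda(X_i)=\gamma(e_i-\lambda)^2$ with weights $m_i$. Since $X_{ji}=-X_{ij}$ and $\sum_im_ie_i=0$, we get
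\begin{equation}\label{eq:V0}
\gamma V_0(\bL,m)=\gamma\lambda^2-\Phi_\lambda(0).
\end{equation}

If $\gamma=0$, then $\Phi_\lambda(0)=0$. So $\lambda=0$, the function $\Phi_0$ is odd, and $Z_0=\{X:\E\Phi_0(X)=0\}$. For any $\A$, the sum $\sum_{i,j}\int_0^{X_{ij}}\Phi_0$ is coercive in $(X_{ij})$, so it attains its minimum over $x$. At the minimum, $\sum_j\Phi_0(X_{ij})=0$ for all $i$. This gives $\Lambda\equiv0$, which is excluded. Hence $\gamma\ne0$, and by \eqref{eq:V0} all weighted matrices of level $\lambda$ have the same value $V_0=\kappa$.

\emph{Rays.} Every level set of $\Lambda$ in $\mathcal A$ is now known to lie in a level set of some $V_t$. Consistent matrices have $\Lambda=0$, so $\kappa=0$ at level $0$, and P1 follows. If $\A$ is inconsistent, \eqref{eq:ray} shows that $r\mapsto\Lambda(\A^{(r)})$ is injective on $[0,\infty)$. Being continuous, it is strictly monotone.

\emph{The reverse inclusion at a quadratic level $\lambda\ne0$.} Let $\Lambda(\A)=\lambda$ and $V_0(\B)=\kappa$. Let $\bL$ be block diagonal, with blocks $(\log a_{ij})$ and $(\log b_{ij})$. Let $m_\tau$ move linearly from equal masses on the first block to equal masses on the second. Then $V_0(\bL,m_\tau)>0$ throughout, and we put $\bL_\tau=\sqrt{\kappa/V_0(\bL,m_\tau)}\,\bL$.

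For $0<r\ne1$, the path $(r\bL_\tau,m_\tau)$ has $V_0=r^2\kappa\ne\kappa$, so it never has level $\lambda$. Hence $\Lambda(\B^{(r)})-\lambda$ has the sign of $\Lambda(\A^{(r)})-\lambda$. This sign changes at $r=1$, so $\Lambda(\B)=\lambda$. Condition 2 is proved.

Finally, let $\lambda\ne0$. By \eqref{eq:ray}, the ray $\{\B^{(r)}:r\ge0\}$ of every inconsistent $\B$ meets the level $\lambda$. Both $\Lambda$ and $V_t$ start from $0$ and are strictly monotone on this ray. So $\Lambda(\B)$ has the sign of $\lambda$, and $|\Lambda(\B)|\le|\lambda|$ if and only if $V_t(\B)\le\kappa$. For $\lambda=0$ this equivalence is P1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gci}]
An increasing function of $V_0$ satisfies PD, by the triad formula for $V_0$. Conversely, suppose that in Theorem~\ref{thm:main} some value $\lambda\ne0$ has $t\ne0$. Consider the matrices $\mathbf C$ of Section~\ref{sec:num} with
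\[
\log\alpha=\frac{2\tau_1-\tau_2}{5},\qquad\log\beta=-\frac{\tau_1+2\tau_2}{5}.
\]
The absolute logarithms of their triad products are $|\tau_1|$ and $|\tau_2|$, and
\[
\lambda_{\max}(\mathbf C^{(t)})=1+2\cosh(t\log\alpha)+2\cosh(t\log\beta).
\]
By \eqref{eq:ray}, there is $\tau_1>0$ such that $V_t=\kappa$ at $(\tau_1,0)$. With $u=t\tau_1/5$, the derivative of $\lambda_{\max}(\mathbf C^{(t)})$ in $\tau_2$ at this point is
\[
\tfrac{2t}{5}(2\sinh u-\sinh 2u)=\tfrac{4t}{5}\sinh u\,(1-\cosh u)<0 .
\]
So a small $\tau_2>0$ gives $V_t<\kappa$, and hence $|\Lambda|<|\lambda|$. This violates PD.

Under PD, every nonzero value therefore has $t=0$. Theorem~\ref{thm:main} then gives $|\Lambda(\B)|\le|\Lambda(\A)|\iff V_0(\B)\le V_0(\A)$ for all $\A,\B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ev}]
For $\Psi_t$ we have $\Lambda=tV_t$, which proves one direction.

Conversely, homogeneity gives $Z_\lambda=Z_0+\lambda$. It also gives $p_{X+c}(s+c)=p_X(s)$: this follows by differentiation when $s$ is a value of $X$, and by continuity in the probabilities in general. In particular, $\phi_\lambda(s)=\phi_0(s-\lambda)$. If some level is entropic with $t\ne0$, then $\Psi$ and $\Psi_t$ share a level set, and they coincide by homogeneity.

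Otherwise, $0$ and some $\lambda\ne0$ are quadratic. Their constants $\gamma,\gamma'$ are nonzero, by the proof of Theorem~\ref{thm:main}. For $X\in Z_0$,
\[
\gamma'(\E X)^2=\E\Phi_\lambda(X+\lambda)=\E\Phi_0(X)=\gamma(\E X)^2 .
\]
If $\E X=0$ throughout $Z_0$, then $\Psi=\Psi_0$ and $\Lambda\equiv0$. So $\gamma'=\gamma$, and
\[
\phi_0(s+\lambda)-\phi_0(-s-\lambda)=2\gamma(s+\lambda),\qquad\phi_0(s-\lambda)-\phi_0(-s-\lambda)=2\gamma s .
\]
Subtracting, $\phi_0(s+\lambda)-\phi_0(s-\lambda)=2\gamma\lambda$. Thus $\phi_0(2k\lambda)=1+2k\gamma\lambda$ for every integer $k$, which contradicts $\phi_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sinkhorn}]
$(2)\Rightarrow(1)$: Put $z_{ij}=y_i+\ell_{ij}+x_j$. The sum $\sum_{i,j}\int_0^{z_{ij}}\Phi$ is coercive in $(z_{ij})$, so it attains its minimum over $x,y$. At the minimum, all row and column sums of $(\Phi(z_{ij}))$ vanish, which is (1). For any such scaling, the plan $s_{ij}=(1+\Phi(z_{ij}))/n$ has unit marginals and satisfies $c_{ij}+h'(s_{ij})=y_i+x_j$. This proves the last assertion.

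$(1)\Rightarrow(2)$: We are in setting (S). It suffices to find a continuous $\phi>0$ with $\E[\phi(X)\dot X]=0$ along all $C^1$ curves in $Z_0$, because $\Phi(z)=\int_0^z\phi$ then satisfies (2).

Start from the base with one alternative, for which $v=0$. If $\Omega=\{0\}$, then $Y=-X$ for every probe. By \eqref{eq:FS}, the function $\phi(s)=f_\theta(s)+g_\theta(-s)$ does not depend on $\theta$. Applying \eqref{eq:tangent} to $X$ and to $-X$ shows that it has the required property.

Otherwise, Lemma~\ref{lem:rich} provides a rich base. Replacing $\bL$ by $-\bL$ leaves $v$ unchanged and exchanges $X$ with $Y$ and $f$ with $g$. So Lemma~\ref{lem:rigid} applies to the functions $g_\theta$ as well as to the $f_\theta$. In case (b), comparing the coefficients of $e^{ts}$ in \eqref{eq:FS} shows that this coefficient is the same for all $f_\theta$ and $g_\eta$. In every case, therefore,
\[
f_\theta=\phi+\alpha_\theta,\qquad g_\theta=\tilde\phi+\beta_\theta
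\]
for fixed functions $\phi,\tilde\phi$ and constants $\alpha_\theta,\beta_\theta$.

Put $\psi=\phi-\tilde\phi$. By \eqref{eq:FS}, $\psi(s)-\psi(a+b-s)$ is constant in $s$, and it vanishes at $s=(a+b)/2$. So $\psi$ is symmetric about every point of an interval. It is then invariant under all small translations, and hence constant. We may take $\tilde\phi=\phi$. The first condition in \eqref{eq:balS} is $\E f_\theta(X)=\E g_J(X)$, which gives $\alpha_\theta=\E\beta_J$. So all $f_\theta$ equal one positive function, and by \eqref{eq:tangent} this function has the required property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
We have $Z_0=\{X:\E\Phi(X)=0\}$, and we may assume $\Phi'(0)=1$. On this set the gradients of $\Psi$ and of $\E\Phi(X)$ are proportional. So $p_X/\Phi'$ is the same at all values of any $X\in Z_0$. Take $X\in Z_0$ equal to $s+c_\delta$ with probability $\delta$ and to $c_\delta$ otherwise. Letting $\delta\to0$ gives $\phi_0(s)=\Phi'(s)$, that is, $\Phi=\Phi_0$.

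By the proof of Theorem~\ref{thm:main}, the level $0$ is entropic with $t\ne0$ or quadratic with $\gamma\ne0$. In the second case, $\gamma(\E X)^2=\E\Phi_0(X)=0$ on $Z_0$. Then $Z_0=\{X:\E X=0\}$, and the geometric mean weights give $\Lambda\equiv0$, a contradiction. Hence $Z_0=\{X:\E e^{tX}=1\}$. This means that $\frac1n(\mathbf D_1\A\mathbf D_2)^{(t)}$ is doubly stochastic.
\end{proof}

\end{document}
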